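# A Short Convergence Proof for Robust Subtask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Option $Q$-learning trains one policy per subtask against an adversary who decides the order of the subtasks. Jothimurugan, Hsu, Bastani and Alur (2023) proved that it converges almost surely by appealing to a general theorem on asynchronous stochastic approximation. We give a short direct proof under the same hypotheses. We measure the sampling noise at the optimal $Q$-function and add the sum of all future weighted noise to the current error. This cancels the noise, and a single inequality then shows both that the error is bounded and that it vanishes. The only outside tools are Banach's fixed point theorem and the convergence of $L^2$-bounded martingales. We also give short proofs of the other five theorems of their paper.

## 1 Introduction

In compositional reinforcement learning, policies are trained for simple subtasks and then run in sequence. A policy that completes its own subtask may still leave the system in a bad state for the next one. Jothimurugan et al. (2023) address this with a zero-sum game in which an adversary selects each new subtask. Their main guarantee is that, in finite environments, a variant of $Q$-learning converges to the optimal $Q$-function of this game.

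Their proof places the difficult step in Proposition 4.4 of Bertsekas and Tsitsiklis (1996). The more direct arguments known for $Q$-learning typically have two layers. They first show that an auxiliary running average of the noise converges, and then transfer this to the iterates through a rescaling argument or a sequence of shrinking bounds (see Section 5).

We replace the running average by the *tail of a convergent series*. A tail tends to zero by definition, so there is no auxiliary recursion to analyze. Adding it to the error leaves a recursion that can be settled in a few lines.

This paper provides (i) a proof of the convergence theorem that uses no result from stochastic approximation and allows adaptive exploration, random learning rates and any initial table, (ii) a single lemma identifying the value of the game, and (iii) a direct proof that asynchronous value iteration converges, with rate $\gamma^n$. Theorems are numbered as in the original paper. The main one is Theorem 4.1.

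**Motivating example.** Consider estimating a mean from samples with bounded, independent, centered errors $w_t$. The estimation error satisfies
$$\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_t w_t,\qquad \alpha_t=\tfrac1{t+1}.$$
The series $\sum_t\alpha_tw_t$ converges almost surely. Let $r_t=\sum_{k\ge t}\alpha_kw_k$ and $Z_t=\Delta_t+r_t$. Then
$$Z_{t+1}=(1-\alpha_t)Z_t+\alpha_t r_t .$$
So $Z_t$ is an average of numbers that tend to zero, and hence $Z_t\to0$ and $\Delta_t\to0$. This is essentially Kolmogorov's proof of the strong law of large numbers. In $Q$-learning, the numbers being averaged contain one more term, at most $\gamma$ times the current error. The same computation then gives $L\le\gamma L$, where $L$ is the limit superior of the error.

## 2 Problem Formulation

We work in the finite setting of Jothimurugan et al. (2023). A *multi-task MDP* has finite sets of states $S$, actions $A$ and subtasks $\Sigma$, transition probabilities $P(s'\mid s,a)$, and a discount factor $\gamma\in(0,1)$. Each subtask $\sigma$ has a reward function $R_\sigma:S\times A\to\mathbb R$, a set of final states $F_\sigma\subseteq S$, and jump distributions $T_\sigma(\cdot\mid s)$ for $s\in F_\sigma$. Jumps never land in a final state of any subtask. The first subtask is $\sigma_0$, and the first state is drawn from a distribution $\eta$ on $S\setminus F_{\sigma_0}$.

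A *task* is an infinite sequence of subtasks $\tau=\sigma_0\sigma_1\ldots$. A family $\Pi=\{\pi_\sigma:S\to A\}_{\sigma\in\Sigma}$ executes $\tau$ as follows. While $\sigma_i$ is current, the system follows $\pi_{\sigma_i}$ and earns $R_{\sigma_i}$. On entering $F_{\sigma_i}$ it jumps instantly according to $T_{\sigma_i}$, and $\sigma_{i+1}$ becomes current. The objective $J(\Pi)$ is the infimum, over all tasks, of the expected discounted reward.

## 3 Reduction to Stagewise Markov Games

The game $\mathcal G$ has state space $\bar S=S\times\Sigma$, divided into
$$S_1=\{(s,\sigma): s\notin F_\sigma\},\qquad S_2=\{(s,\sigma): s\in F_\sigma\}.$$

- At $(s,\sigma)\in S_1$, agent 1 picks $a\in A$ and earns $R_\sigma(s,a)$. Play moves to $(s',\sigma)$ with $s'\sim P(\cdot\mid s,a)$, and later rewards are discounted by $\gamma$.
- At $(s,\sigma)\in S_2$, agent 2 picks $\sigma'\in\Sigma$. Play moves to $(s',\sigma')\in S_1$ with $s'\sim T_\sigma(\cdot\mid s)$, with no reward and no discounting.

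Policies are deterministic and stationary unless stated otherwise. Write $V^{\pi_1,\pi_2}(\bar s)$ for the expected discounted reward from $\bar s$, and set
$$V^*(\bar s)=\max_{\pi_1}\min_{\pi_2}V^{\pi_1,\pi_2}(\bar s),\qquad J_{\mathcal G}(\pi_1)=\mathbb E_{s\sim\eta}\Big[\min_{\pi_2}V^{\pi_1,\pi_2}(s,\sigma_0)\Big].$$
For $(s,\sigma)\in S_1$ and $a\in A$, let
$$Q^*(s,\sigma,a)=R_\sigma(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V^*(s',\sigma).$$
A policy $\pi_1$ induces the family $\Pi(\pi_1)=\{\pi_1(\cdot,\sigma)\}_{\sigma\in\Sigma}$. The first two theorems relate the game to the original objective. Appendix A contains every proof.

**Theorem 3.1.** *Every policy $\pi_1$ satisfies $J(\Pi(\pi_1))\ge J_{\mathcal G}(\pi_1)$.*

**Theorem 3.2.** *If $\pi_1^*(s,\sigma)\in\arg\max_aQ^*(s,\sigma,a)$ throughout $S_1$, then $\pi_1^*$ maximizes $J_{\mathcal G}$.*

### 3.1 Value Iteration

Let $\|\cdot\|$ be the maximum norm, and let $V^*_1$ be the restriction of $V^*$ to $S_1$. A function $V:S_1\to\mathbb R$ extends to $\bar S$ by setting $[\![V]\!]=V$ on $S_1$ and
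$$[\![V]\!](s,\sigma)=\min_{\sigma'\in\Sigma}\sum_{s'}T_\sigma(s'\mid s)V(s',\sigma')\qquad\text{on }S_2. \tag{1}$$
The Bellman operator is
$$\mathcal F(V)(s,\sigma)=\max_{a\in A}\Big\{R_\sigma(s,a)+\gamma\sum_{s'}P(s'\mid s,a)[\![V]\!](s',\sigma)\Big\}\qquad\text{on }S_1. \tag{2}$$

**Theorem 3.3.** *$\mathcal F$ is a $\gamma$-contraction whose unique fixed point is $V_1^*$. In particular, $\mathcal F^n(V)\to V_1^*$ for every $V$.*

**Asynchronous VI.** Given $V$ and $\sigma$, let $\mathcal M_\sigma^V$ be the following MDP on $S\sqcup\{\bot\}$, with discount factor $\gamma$. Outside $F_\sigma$ it uses $P$ and $R_\sigma$. At $s\in F_\sigma$ it pays $[\![V]\!](s,\sigma)$ and moves to $\bot$, which is absorbing and pays nothing.

Let $U_0^\sigma,U_1^\sigma,\ldots$ be the iterates of ordinary value iteration in $\mathcal M_\sigma^V$, started from $U_0^\sigma(s)=[\![V]\!](s,\sigma)$ and $U_0^\sigma(\bot)=0$. Let $\mathcal W_\sigma(V)$ be the optimal value function of this MDP. On $S_1$, define
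$$\mathcal F_m(V)(s,\sigma)=U_m^\sigma(s),\qquad \mathcal F_{\mathrm{async}}(V)(s,\sigma)=\mathcal W_\sigma(V)(s).$$

**Theorem 3.4.** *For all $V$ and $n$, $\ \|\mathcal F_{\mathrm{async}}^n(V)-V_1^*\|\le\gamma^n\|V-V_1^*\|$.*

**Theorem 3.5.** *For all $V$, $n$ and $m\ge1$, $\ \|\mathcal F_m^n(V)-V_1^*\|\le\gamma^n\|V-V_1^*\|$.*

The original statements assert convergence without a rate.

## 4 Learning Algorithm

Robust Option $Q$-learning knows the jump distributions and samples from $P$. It stores a table $Q_t$ indexed by $X=S_1\times A$. For any table $Q$, put $V_Q(s,\sigma)=\max_aQ(s,\sigma,a)$.

In iteration $t$, the learner selects an entry $x_t=(s_t,\sigma_t,a_t)\in X$ and a learning rate $\alpha_t(x_t)\ge0$, and observes a next state $s_t'$. With $\alpha_t(x)=0$ for $x\ne x_t$, the update is
$$Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\Big(R_{\sigma_t}(s_t,a_t)+\gamma[\![V_{Q_t}]\!](s_t',\sigma_t)\Big). \tag{3}$$

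Let $\mathcal H_t$ be the information available just before $s_t'$ is drawn. Formally, $(\mathcal H_t)$ is a filtration such that $Q_t$, $x_t$ and $\alpha_t$ are $\mathcal H_t$-measurable, while $s_t'$ is $\mathcal H_{t+1}$-measurable with conditional law $P(\cdot\mid s_t,a_t)$ given $\mathcal H_t$. The entries and learning rates may depend on the past in any way, and the rates need not be at most $1$.

**Theorem 4.1.** *Suppose that, almost surely, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ for every $x\in X$. Then $Q_t\to Q^*$ almost surely.*

The proof consists of a deterministic lemma (Lemma A.1) and the convergence of one series per table entry (Section A.7).

## 5 Related Work

**Robust subtask learning.** The model, the algorithms and the convergence statements are those of Jothimurugan et al. (2023). They identify the value of the game through six lemmas and an auxiliary MDP, and treat asynchronous value iteration by monotone upper and lower sequences. We use one telescoping argument for the former and one induction for the latter. Both techniques are standard in the theory of discounted games, which goes back to Shapley (1953).

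**Convergence of $Q$-learning.** Watkins and Dayan (1992) construct an action-replay process. The elementary account of Regehr and Ayoub (2021) follows that route and quotes the Robbins–Monro theorem. Tsitsiklis (1994), Jaakkola et al. (1994) and Bertsekas and Tsitsiklis (1996) combine scalar stochastic approximation with rescaling and successively smaller bounds. Chang and Bansal (2026) use the same scheme of shrinking bounds for reachability. Belomestny et al. (2026, Lemma 2) start from martingale convergence, as we do, but assume a bounded process and need a further estimate on reweighted noise sums. Zhang (2025) formalizes a proof based on a smooth Lyapunov function and the Robbins–Siegmund theorem.

**Noise at the fixed point.** The closest earlier argument is that of Szepesvári and Littman (1999), whose framework covers alternating games. They run a second learning process with targets computed from $Q^*$, prove its convergence by an averaging lemma, and compare the two processes using rescaling and perturbation lemmas. We take from them the idea of evaluating the noise at $Q^*$, which also appears in Wainwright (2019). Our proof needs neither the second process nor those lemmas.

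**Tail sums.** Correcting an iterate by its future noise is a classical device in stochastic approximation; see Delyon (1996) and the perturbed-state methods in Kushner and Yin (2003). Bounding $Q$-learning iterates by induction is also known (Gosavi, 2006). Our contribution is to combine these ideas. Noise evaluated at $Q^*$ is bounded in advance, so its tail sums exist before anything is known about the iterates. After the correction, one inequality gives both boundedness and convergence. We are not aware of an earlier proof of $Q$-learning convergence that proceeds this way.

## 6 Conclusions

The convergence of Robust Option $Q$-learning follows from the convergence of a martingale series and a short deterministic argument. The proof uses the fact that each sampled target is $\gamma$-Lipschitz in the table. It therefore applies equally to ordinary discounted $Q$-learning, but it does not recover general theorems in which only the expected target is a contraction. It also gives no rate for the sampled algorithm.

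## A Proofs

We use two textbook results. A contraction of $\mathbb R^d$ has a unique fixed point, to which its iterates converge. A martingale $(M_n)$ with $\sup_n\mathbb E[M_n^2]<\infty$ converges almost surely to a finite limit (Williams, 1991, Section 12.1).

The proof of Theorem 4.1 needs only Sections A.1, A.2 and A.7.

### A.1 Definitions

Maxima, minima and averages are $1$-Lipschitz in the maximum norm. Hence
$$\|V_Q-V_{Q'}\|\le\|Q-Q'\|,\qquad \|[\![V]\!]-[\![V']\!]\|\le\|V-V'\|,\qquad \|\mathcal F(V)-\mathcal F(V')\|\le\gamma\|V-V'\|. \tag{4}$$
Let $V^\circ$ be the unique fixed point of $\mathcal F$, and let $v=[\![V^\circ]\!]$. For $V=V^\circ$, let $\pi_1^\circ$ be any policy attaining the maximum in (2), and let $\pi_2^\circ$ be any policy attaining the minimum in (1).

### A.2 Necessary Lemmas

The first lemma is the core of the proof. It involves no probability.

**Lemma A.1.** *Let $X$ be finite and $0\le\gamma<1$. Suppose $\Delta_t:X\to\mathbb R$, $\alpha_t:X\to[0,\infty)$ and $b_t,w_t\in\mathbb R$ satisfy*
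$$\Delta_{t+1}(x)=(1-\alpha_t(x))\Delta_t(x)+\alpha_t(x)(b_t+w_t),\qquad |b_t|\le\gamma\|\Delta_t\|. \tag{5}$$
*Suppose also that, for each $x$, we have $\alpha_t(x)\to0$ and $\sum_t\alpha_t(x)=\infty$, and the series $\sum_t\alpha_t(x)w_t$ converges. Then $\Delta_t\to0$.*

*Proof.* After discarding finitely many indices, we may assume $\alpha_t(x)\le1$ for all $t$ and $x$. Put
$$r_t(x)=\sum_{k\ge t}\alpha_k(x)w_k,\qquad Z_t=\Delta_t+r_t .$$
Since $\|r_t\|\to0$, it suffices to show that $Z_t\to0$. Adding $r_{t+1}(x)=r_t(x)-\alpha_t(x)w_t$ to (5) cancels $w_t$:
$$Z_{t+1}(x)=(1-\alpha_t(x))Z_t(x)+\alpha_t(x)\big(b_t+r_t(x)\big).$$
Here $|b_t+r_t(x)|\le\gamma\|Z_t\|+2\|r_t\|$. So, for any number $c$,
$$\gamma\|Z_t\|+2\|r_t\|\le c\quad\Longrightarrow\quad |Z_{t+1}(x)|-c\le(1-\alpha_t(x))\big(|Z_t(x)|-c\big). \tag{6}$$

First take $c=\max\{\|Z_0\|,\ 2\sup_t\|r_t\|/(1-\gamma)\}$. If $\|Z_t\|\le c$, then the premise of (6) holds, so $\|Z_{t+1}\|\le c$. By induction, $L=\limsup_t\|Z_t\|$ is finite.

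Now take any $c>\gamma L$. The premise of (6) holds from some time $t_0$ on, so
$$|Z_t(x)|-c\le\big(|Z_{t_0}(x)|-c\big)\prod_{k=t_0}^{t-1}(1-\alpha_k(x)).$$
The product tends to $0$, because $1-\alpha\le e^{-\alpha}$ and $\sum_k\alpha_k(x)=\infty$. As $X$ is finite, $L\le c$. Thus $L\le\gamma L$, and $L=0$. ∎

The second lemma shows that the fixed point is the value of the game.

**Lemma A.2.** *For all policies $\pi_1,\pi_2$, including history-dependent ones,*
$$V^{\pi_1,\pi_2^\circ}\le v\le V^{\pi_1^\circ,\pi_2}.$$
*Consequently $V^*=v$ and $V_{Q^*}=V^\circ$.*

*Proof.* Along a run $\bar s_0,\bar s_1,\ldots$, let $\rho_t$ be the reward of move $t$, and let $\Gamma_t$ be the product of the discount factors of the moves before it. Set
$$Y_t=\sum_{k<t}\Gamma_k\rho_k+\Gamma_t\,v(\bar s_t).$$
Condition on the run up to $\bar s_t$ and on the action chosen there.

- If $\bar s_t\in S_1$, then (2) and $\mathcal F(V^\circ)=V^\circ$ show that $Y_{t+1}-Y_t$ has mean at most $0$, with equality under $\pi_1^\circ$.
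- If $\bar s_t\in S_2$, then (1) shows that it has mean at least $0$, with equality under $\pi_2^\circ$.

So $\mathbb E[Y_t]\ge Y_0=v(\bar s_0)$ when agent 1 uses $\pi_1^\circ$, and $\mathbb E[Y_t]\le v(\bar s_0)$ when agent 2 uses $\pi_2^\circ$. No two consecutive states lie in $S_2$, so $\Gamma_t\le\gamma^{\lfloor t/2\rfloor}$. Hence $Y_t$ converges uniformly to the discounted reward of the run, which proves the two inequalities.

The inequalities give
$$v\le\min_{\pi_2}V^{\pi_1^\circ,\pi_2}\le V^*\le\max_{\pi_1}V^{\pi_1,\pi_2^\circ}\le v .$$
Finally, $V^*=[\![V^\circ]\!]$ and the definition of $Q^*$ give $V_{Q^*}=\mathcal F(V^\circ)=V^\circ$. ∎

### A.3 Proof of Theorem 3.1

Fix $\pi_1$, and allow agent 1 only the action $\pi_1(\bar s)$ at each $\bar s\in S_1$. Section A.1 and the proof of Lemma A.2 apply unchanged to this restricted game, whose value is $\min_{\pi_2}V^{\pi_1,\pi_2}$. So $\pi_1$ earns at least this amount against every history-dependent adversary.

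A task $\tau=\sigma_0\sigma_1\ldots$ defines such an adversary, namely the one that selects $\sigma_i$ on its $i$-th move. The adversary's moves carry no reward and no discount. Merging each of them with the preceding move therefore gives the execution of $\tau$ by $\Pi(\pi_1)$, with the same discounted reward. Average over $\eta$ and take the infimum over $\tau$. ∎

### A.4 Proof of Theorem 3.2

Since $V^*=v$, the policy $\pi_1^*$ is a valid choice of $\pi_1^\circ$. By Lemma A.2, every $\pi_1$ satisfies
$$\min_{\pi_2}V^{\pi_1^*,\pi_2}\ge V^*\ge\min_{\pi_2}V^{\pi_1,\pi_2}$$
at every state. Average over $\eta$. ∎

### A.5 Proof of Theorem 3.3

The operator $\mathcal F$ is a $\gamma$-contraction by (4), and its fixed point is $V^\circ=V_1^*$ by Lemma A.2. ∎

### A.6 Proof of Theorems 3.4 and 3.5

Fix $V$ and $\sigma$, and let $d=\|V-V_1^*\|$. We show by induction on $m$ that
$$|U_m^\sigma(s)-V^*(s,\sigma)|\le d\qquad\text{for all }s\in S.$$
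For $m=0$ this follows from (4). Value iteration never changes the values on $F_\sigma\cup\{\bot\}$, so the bound persists on $F_\sigma$. For $s\notin F_\sigma$, compare the update with the fixed point equation for $V^*$:
$$|U_{m+1}^\sigma(s)-V^*(s,\sigma)|\le\gamma\max_a\sum_{s'}P(s'\mid s,a)\,|U_m^\sigma(s')-V^*(s',\sigma)|\le\gamma d .$$
This completes the induction. It also shows that $\|\mathcal F_m(V)-V_1^*\|\le\gamma d$ for every $m\ge1$.

We have $U_m^\sigma\to\mathcal W_\sigma(V)$, by Theorem 3.3 applied to $\mathcal M_\sigma^V$ with one subtask and no final states. Hence $\|\mathcal F_{\mathrm{async}}(V)-V_1^*\|\le\gamma d$ as well. Iterating these bounds proves both theorems. ∎

### A.7 Proof of Theorem 4.1

Let $\Delta_t=Q_t-Q^*$, and define
$$b_t=\gamma\big([\![V_{Q_t}]\!]-V^*\big)(s_t',\sigma_t),\qquad w_t=R_{\sigma_t}(s_t,a_t)+\gamma V^*(s_t',\sigma_t)-Q^*(x_t).$$
The target in (3) equals $Q^*(x_t)+b_t+w_t$, and $\alpha_t(x)=0$ for $x\neq x_t$. So the recursion in (5) holds. By Lemma A.2, $V^*=[\![V_{Q^*}]\!]$, and then (4) gives $|b_t|\le\gamma\|\Delta_t\|$. The hypotheses give $\alpha_t(x)\to0$ and $\sum_t\alpha_t(x)=\infty$ almost surely. To apply Lemma A.1, it remains to show that $\sum_t\alpha_t(x)w_t$ converges almost surely for each $x$.

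By the definition of $Q^*$, we have $\mathbb E[w_t\mid\mathcal H_t]=0$ and $|w_t|\le C:=2\gamma\|V^*\|$. Fix $x$ and a positive integer $N$, and let
$$\beta_t=\alpha_t(x)\,\mathbf 1\Big\{\sum_{k\le t}\alpha_k(x)^2\le N\Big\}.$$
Then $\beta_t$ is $\mathcal H_t$-measurable and $\sum_t\beta_t^2\le N$. So $M_n=\sum_{t<n}\beta_tw_t$ is a martingale with
$$\mathbb E[M_n^2]=\sum_{t<n}\mathbb E[\beta_t^2w_t^2]\le C^2N,$$
and it converges almost surely. On the event $\{\sum_t\alpha_t(x)^2\le N\}$ we have $\beta_t=\alpha_t(x)$ for all $t$. The union of these events over $N$ has probability one, so $\sum_t\alpha_t(x)w_t$ converges almost surely.

Lemma A.1 now applies on almost every sample path, and gives $Q_t\to Q^*$. ∎
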